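\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\ER}{Erd\H{o}s--R\'enyi}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\boldsymbol{\theta}}
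\newcommand{\lap}{\mathscr{L}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ed}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\let\hat\widehat
\let\tilde\widetilde

\title{\Large Fisher Random Walk Revisited:\\ A Short Proof of Efficient Contextual Preference Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Belloni, Fang, Lu and Xu introduced the Fisher random walk estimator for comparing two items in the contextual Bradley--Terry--Luce model, and showed that it is asymptotically normal and semiparametrically efficient on \ER{} comparison graphs. We give a short proof of this result. The main observation is that at most one unit of a unit electrical current passes through any vertex. This bounds the bias by the squared error of the score estimator, with a constant that does not depend on the graph. Asymptotic normality then follows from two moment bounds and the Berry--Esseen theorem, with no eigenvalue estimates, matrix perturbation theory or exponential inequalities. Efficiency holds exactly, because the influence function is itself a score. The proof also needs weaker hypotheses: the expected degree may diverge arbitrarily slowly, one of the two rate conditions can be dropped, and no smoothness is used.
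\end{abstract}

\section{Introduction}

Large language models are often ranked by showing an annotator two answers to one prompt and recording which is preferred \citep{chiang}. Since the better model may change with the prompt, it is natural to give each of the $n$ models a score $\theta_i^*(\X)$ that depends on a random context $\X$. To compare two given items $i_0\ne j_0$ on a domain $\Omega$, \citet{zhang} consider the functional
\begin{equation}\label{eq:Q}
\Q=\E\big[\I(\X\in\Omega)\{\theta^*_{i_0}(\X)-\theta^*_{j_0}(\X)\}\big].
\end{equation}
Comparisons are observed only on the edges of a graph, $L$ times on each edge. Their estimator corrects a plug-in estimate of $\Q$ by residuals from all the edges, weighted by the expected net crossings of a random walk. Their main result is that, on an \ER{} graph with edge probability $p$, this estimator is asymptotically normal (their Theorem~2) and efficient (their Theorem~5).

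The original proof of normality first controls all the degrees and the extreme nonzero Laplacian eigenvalues of the graph. It then derives a rate for the estimated weights from the perturbation theorem of \citet{wedin}, and treats four remainder terms by Bernstein's inequality. The proof of efficiency computes an information bound in an easier model, where $n-2$ of the scores are known. Matching that bound requires an entrywise approximation of the Laplacian pseudoinverse, which uses the inverse approximation of \citet{simons}, a random matrix estimate of \citet{erdos}, and a net over the contexts.

This paper shows that all of these steps can be avoided. The weights are the voltage drops of a unit current from $i_0$ to $j_0$. If the link function is expanded at the \emph{estimated} scores, Kirchhoff's law cancels the linear part of the bias exactly. What remains is bounded by a sum over vertices of the squared score error times the current through the vertex, and this current is at most one. The graph then enters the analysis through a single number, the effective resistance $R$ between $i_0$ and $j_0$. For the \ER{} graph, symmetry shows that $R$ has order $1/(np)$.

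\subsection{Contributions of this work}

\begin{itemize}
\item \textbf{Asymptotic normality from Kirchhoff's law.} Theorem~\ref{thm:ER} contains \citet[Theorem~2]{zhang}, including its studentized form. It replaces $np\ge40\log n$ by $np\to\infty$ and uses only one of their two rate conditions. We deduce it from Theorem~\ref{thm:general}, which holds for arbitrary graphs. Beyond elementary probability and linear algebra, the proof cites only the Berry--Esseen theorem.

\item \textbf{Exact efficiency.} Theorem~\ref{thm:eff} shows that the asymptotic variance equals the efficiency bound of the full model on every graph that connects $i_0$ to $j_0$. No auxiliary model is needed.

\item \textbf{The inverse-degree formula.} The efficiency statement in \citet[Theorem~5]{zhang} compares the variance with a formula in terms of weighted degrees. Theorem~\ref{thm:degree} recovers it with a smaller error and without H\"older continuity. This is the only place where we use an eigenvalue, and the standard matrix Chernoff inequality suffices to bound it.
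\end{itemize}

\subsection{Related literature}

Our argument draws on work in ranking, in debiased inference and in electrical networks. The estimand, the estimator, its potential representation and its variance formula are all due to \citet{zhang}, who also describe the electrical interpretation. For constant scores, the role of effective resistance was identified by \citet{hendrickx} and \citet{chen}, and the latter already bounds a quadratic remainder by a current-weighted sum of squared errors. \citet{han} prove normality of the maximum likelihood estimator on general graphs under a spectral gap condition. Their Lemma~2 tests Kirchhoff's law against truncations of the voltage, a device that we also use in Lemma~\ref{lem:current}.

The conditional moment argument for cross-fitting is that of \citet{chernozhukov}, and expanding at the fitted value is the usual von Mises expansion of a one-step estimator. For a fixed number of items, efficient inference in covariate-dependent Bradley--Terry models is studied by \citet{lili} and \citet[Appendix~F]{frauen}. \citet{lisun} treat low-rank scores. Theorem~\ref{thm:eff} is the textbook tangent space verification \citep[Chapter~25]{vdv}, carried out for the present sampling design.

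The electrical facts that we use are classical \citep{doyle,lyons}, and we prove each of them. Lemma~\ref{lem:ER} combines the identity of \citet{foster} with the leave-one-out argument that \citet{cohen} use for leverage scores. Finer results on resistances in random graphs are given by \citet{sylvester}. The approximation of resistance by inverse degrees is due to \citet{luxburg}, and Theorem~\ref{thm:degree} is a weighted variant of the form given by \citet[Proposition~1]{han}. What we add is the use of these facts to remove the spectral analysis from the proof of normality and efficiency.

\medskip
\noindent\textbf{Paper Organization.} Section~\ref{sec:model} fixes the model. Section~\ref{sec:debias} recalls the estimator and states the two moment bounds. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:discussion} discusses their scope. The Supplementary Material, which follows the references, contains the proofs.

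\section{Contextual Preference Inference}\label{sec:model}

\subsection{Contextual BTL model}

Let $\A$ be a simple graph on $[n]$ with edge set $\Ed$ and $m=|\Ed|$ edges, each given a fixed orientation. Let $\be_1,\dots,\be_n$ be the standard basis and put $\bb=\be_{i_0}-\be_{j_0}$. For a pair $e=(i,j)$ and $\bv\in\mathbb R^n$, write $\bb_e=\be_i-\be_j$ and $\nabla_e\bv=v_i-v_j$, and let $\nabla\bv=(\nabla_e\bv)_{e\in\Ed}$. Norms without a subscript are Euclidean.

Given $\A$, we observe independent pairs $(\X_{e\ell},Y_{e\ell})$ for $e\in\Ed$ and $\ell\in[L]$. They follow the contextual Bradley--Terry--Luce (BTL) model
\[
\X_{e\ell}\sim\mathcal X,\qquad
Y_{e\ell}\mid\X_{e\ell}\sim\mathrm{Bernoulli}\big(\psi(\nabla_e\bt^*(\X_{e\ell}))\big),\qquad
\psi(t)=\frac1{1+\exp(-t)}.
\]
As in \citet{zhang}, we assume that $\mathcal X(\Omega)\ge c_\Omega>0$ and that $\bt^*$ lies in the class $\Theta$ of measurable functions with $\|\bt(\x)\|_\infty\le B$ and $\one^\top\bt(\x)=0$ for all $\x$. Put $\kappa=\psi'(2B)$. We use
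\[
\psi'=\psi(1-\psi),\qquad |\psi''|\le\psi'\le\tfrac14,\qquad \psi'(\nabla_e\bt(\x))\ge\kappa\quad\text{for }\bt\in\Theta .
\]

\subsection{Generic preference score function estimator}

Split $[L]$ into $S$ equal folds $\mathcal J_1,\dots,\mathcal J_S$. For each $s$, let $\hat\bt^{(s)}\in\Theta$ be any estimator that, given $\A$, is independent of the observations with $\ell\in\mathcal J_s$. The likelihood estimator of \citet{zhang} qualifies, whether it is trained on the other folds or on an independent sample. Its error is measured by
\[
\eps^2(\bt)=\int\|\bt(\x)-\bt^*(\x)\|^2\,d\mathcal X(\x),\qquad \eps_s=\eps(\hat\bt^{(s)}).
\]
In limit statements $B$, $c_\Omega$ and $S$ are fixed, and everything else may vary along the sequence. The pair $(i_0,j_0)$ is not random. The letter $C$ denotes constants that depend only on $B$, $c_\Omega$ and $S$.

\section{Automatic Debiasing by a Unit Current}\label{sec:debias}

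\subsection{Fisher random walk debiased estimator}

Suppose that a path joins $i_0$ to $j_0$. For positive edge weights $w$, define the Laplacian, the voltage and the effective resistance by
\[
\lap_w=\sum_{e\in\Ed}w_e\bb_e\bb_e^\top,\qquad \bu_w=\lap_w^\dagger\bb,\qquad R_w=\bb^\top\bu_w ,
\]
where $\dagger$ is the Moore--Penrose inverse. For unit weights we write $\bL$ and $R$. The kernel of $\lap_w$ consists of the vectors that are constant on components, and these are orthogonal to $\bb$. Hence $\lap_w\bu_w=\bb$, which is Kirchhoff's law:
\begin{equation}\label{eq:K}
\sum_{e\in\Ed}w_e\,\nabla_e\bu_w\,\nabla_e\bv=\bb^\top\bv\qquad\text{for all }\bv\in\mathbb R^n .
\end{equation}
Taking $\bv=\bu_w$, and then applying Cauchy--Schwarz to \eqref{eq:K}, gives
\begin{equation}\label{eq:D}
R_w=\sum_e w_e(\nabla_e\bu_w)^2,\qquad
\frac1{R_w}=\min\Big\{\sum_e w_e(\nabla_e\bv)^2:\ \bb^\top\bv=1\Big\},
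\end{equation}
with the minimum attained at $\bu_w/R_w$. If no path joins $i_0$ to $j_0$, we set $R=\infty$. The second formula in \eqref{eq:D} then still holds for $R$.

For $\bt\in\Theta$ and a context $\x$, take the Fisher weights $w_e=\psi'(\nabla_e\bt(\x))$ and define
\begin{gather*}
g(\x\mid\bt)=\I(\x\in\Omega)\,\bb^\top\bt(\x),\qquad \bu(\x\mid\bt)=\I(\x\in\Omega)\,\bu_w,\\
\phi_e(\x,y\mid\bt)=\frac{g(\x\mid\bt)}m+\nabla_e\bu(\x\mid\bt)\,\{y-\psi(\nabla_e\bt(\x))\}.
\end{gather*}
A star means evaluation at $\bt^*$. A hat means evaluation at $\hat\bt^{(s)}$ for an observation in fold $s$. Let $\Pn$ denote the average over all $mL$ observations. The estimator and its oracle version are
\begin{equation}\label{eq:est}
\hat\Q=\frac1L\sum_{e,\ell}\hat\phi_e(\X_{e\ell},Y_{e\ell}),\qquad
\bar\Q=\frac1L\sum_{e,\ell}\phi^*_e(\X_{e\ell},Y_{e\ell}).
\end{equation}
Here $\hat\Q$ is exactly the output of \citet[Algorithm~1]{zhang}, whose potential is $\boldsymbol\pi=m\bu$.

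\begin{remark}[The random walk]
The proofs use only \eqref{eq:est}. Its agreement with the random walk definition \citep[Theorem~1]{zhang} follows from the classical argument in \citet{doyle}. Start a walk at $i_0$, move from $i$ to a neighbour $j$ with probability $w_{ij}/\sum_kw_{ik}$, and stop at $j_0$. Let $f_i$ be the expected number of departures from $i$ divided by $\sum_kw_{ik}$, with $f_i=0$ outside the component of $i_0$. The expected net number of crossings of $e$ is then $w_e\nabla_e\mathbf f$. The increments of any $\bv$ telescope along each path, so $\mathbf f$ satisfies \eqref{eq:K} in place of $\bu_w$. Subtracting the two identities and taking $\bv=\mathbf f-\bu_w$ gives $\nabla\mathbf f=\nabla\bu_w$.
\end{remark}

\subsection{Bias and variance of the remainder}

The next lemma collects what we need about currents. Part (c) is the one that replaces the spectral analysis.

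\begin{lemma}[Unit current]\label{lem:current}
Suppose $R<\infty$, and let $d_0$ be the degree of $i_0$. For $w,w'\in[\kappa,1]^{\Ed}$, put $\bu=\bu_w$ and $\bu'=\bu_{w'}$. Then
\begin{itemize}
\item[(a)] $1/m\le1/d_0\le R\le R_w\le R/\kappa$ and $\|\nabla\bu\|^2\le R/\kappa^2$;
\item[(b)] $|\nabla_e\bu|\le R_w$ for every edge $e$;
\item[(c)] $\sum_{e\ni i}|\nabla_e\bu|\le2/\kappa$ for every vertex $i$;
\item[(d)] $\|\nabla(\bu'-\bu)\|\le\kappa^{-1}\|w'-w\|_\infty\|\nabla\bu\|$.
\end{itemize}
\end{lemma}

\begin{proposition}[Two moment bounds]\label{prop:moments}
Fix a graph with $R<\infty$ and a function $\bt\in\Theta$. Let $(\X,Y_e)$ be distributed as an observation on the edge $e$, and put $\Delta_e=\phi_e(\X,Y_e\mid\bt)-\phi_e^*(\X,Y_e)$. Then
\[
\Big|\sum_e\E\Delta_e\Big|\le\frac{\eps^2(\bt)}{2\kappa},\qquad
\sum_e\E\Delta_e^2\le CR\,\eps^2(\bt).
\]
\end{proposition}

Both statements are proved in Section~\ref{sec:pf-moments}.

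\section{Theoretical Properties}\label{sec:theory}

The variance and its estimator are
\begin{equation}\label{eq:V}
V=\frac1L\,\E\Big[\frac{(g^*(\X)-\Q)^2}m+\bb^\top\bu^*(\X)\Bigm|\A\Big],\qquad
\hat V=\frac1L\,\Pn\Big[\frac{(\hat g-\hat\Q)^2}m+\bb^\top\hat\bu\Big].
\end{equation}
The variance estimator printed in \citet[Algorithm~2]{zhang} has an additional factor $S$ in the first term. We denote it by $\hat V'$ and cover it as well.

\begin{assumption}\label{ass}
For each $s\in[S]$, $\eps_s^2=o_P\big((npL)^{-1/2}\big)$.
\end{assumption}

Assumption~1 of \citet{zhang}, applied to the training sample of each fold, states that with probability tending to one
\[
\frac1n\,\E(\eps_s^2\mid\A)=o\Big(\frac1{n^3p}\wedge\frac1{n\sqrt{npL}}\Big).
\]
By Markov's inequality, the second of these two rates alone implies our Assumption~\ref{ass}.

\begin{theorem}[Asymptotic normality]\label{thm:ER}
Let $\A$ be an \ER{} graph with $np\to\infty$, and let Assumption~\ref{ass} hold. Then, whether or not $L$ grows,
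\[
\frac{\hat\Q-\Q}{\sqrt V}\rightsquigarrow\mathrm N(0,1),\qquad
\frac{\hat\Q-\Q}{\sqrt{\hat V}}\rightsquigarrow\mathrm N(0,1),\qquad
\frac{\hat\Q-\Q}{\sqrt{\hat V'}}\rightsquigarrow\mathrm N(0,1).
\]
\end{theorem}

The graph need not be connected. The statistics may be defined arbitrarily on the event $R=\infty$, whose probability tends to zero. Theorem~\ref{thm:ER} follows from the next two statements.

\begin{theorem}[Arbitrary comparison graphs]\label{thm:general}
Consider any sequence of deterministic or random graphs such that
\[
R/L=o_P(1)\qquad\text{and}\qquad\eps_s^2=o_P\big(\sqrt{R/L}\,\big)\quad\text{for each }s\in[S].
\]
Then $\hat\Q-\bar\Q=o_P(\sqrt V)$, $(\hat\Q-\Q)/\sqrt V\rightsquigarrow\mathrm N(0,1)$, and $\hat V/V\to1$ in probability.
\end{theorem}

\begin{lemma}[Resistance in the \ER{} graph]\label{lem:ER}
For $1\le K\le np$, we have $\PP(1/K\le npR\le K)\ge1-5/K$.
\end{lemma}

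The two theorems are proved in Section~\ref{sec:pf-clt}, and the lemma in Section~\ref{sec:pf-graph}.

\begin{remark}[Deterministic graphs]
Let $\lambda$ be the second smallest eigenvalue of $\bL$. \citet[Remark~1]{zhang} also allow deterministic graphs with all degrees in $[np/2,2np]$ and $\lambda\ge np/2$. For these, $1/(2np)\le R\le2/\lambda\le4/(np)$ and $d_0/m\le8/n$. The proof of Theorem~\ref{thm:ER} uses nothing else about the graph, so it covers this case too.
\end{remark}

\subsection{Semiparametric efficiency and the inverse-degree formula}

For a fixed graph, the blocks $(\X_{e\ell},Y_{e\ell})_{e\in\Ed}$, $\ell\in[L]$, are independent and identically distributed. Let $V^*$ be the efficiency bound for $\Q$ when $\mathcal X$ and all the scores are unknown. That is, $V^*$ is $1/L$ times the variance of the efficient influence function of one block. As in \citet{zhang}, the bound $B$ is a regularity condition and does not restrict the directions in which $\bt^*$ may be perturbed.

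\begin{theorem}[Semiparametric efficiency]\label{thm:eff}
For every graph with $R<\infty$, the efficient influence function is $\sum_e\phi_e^*-\Q$. In particular, $V^*=V$.
\end{theorem}

By Theorem~\ref{thm:general}, $\hat\Q$ is asymptotically linear with this influence function, so it attains the bound.

We also prove the efficiency statement in its original form. At a context $\x$, extend $w^*$ symmetrically to all pairs, with the value zero on non-edges, and put
\[
\omega=w^*_{i_0j_0},\qquad a_i=\sum_{k\ne i_0,j_0}w^*_{ik}\quad(i=i_0,j_0),\qquad \rho=\frac1{a_{i_0}}+\frac1{a_{j_0}} .
\]
The benchmark $\tilde V$ of \citet{zhang} is obtained from $V$ by replacing $\bb^\top\bu^*(\x)=\I(\x\in\Omega)R_{w^*}$ with $\I(\x\in\Omega)\tilde R$, where
\[
\tilde R=\frac{(1+\omega/a_{i_0})^2}{a_{i_0}+\omega}+\frac{(1+\omega/a_{j_0})^2}{a_{j_0}+\omega}+\frac{2\omega}{a_{i_0}a_{j_0}}=\rho(1+\omega\rho).
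\]

\begin{theorem}[Inverse-degree formula]\label{thm:degree}
Every graph with $\lambda\ge4$ satisfies $|\tilde V/V-1|\le C/\lambda$. For an \ER{} graph with $np\ge40\log n$, we have $|\tilde V/V-1|\le C/(np)$ with probability at least $1-n^{-3/2}$.
\end{theorem}

This contains \citet[Theorem~5]{zhang}, which gives the error $O_P\big(n^{-1/3}+\sqrt{\log n/(np)}\big)$ for H\"older scores and $np\ge(\log n)^\xi$ with $\xi>3$. Theorems~\ref{thm:eff} and~\ref{thm:degree} are proved in Section~\ref{sec:pf-eff}.

\begin{remark}[A correction for adjacent items]
Theorem~4 of \citet{zhang} states that $V^*\ge\tilde V$. Identity \eqref{eq:identity} below gives $R_{w^*}\ge\rho/(1+\omega\rho)$, which together with Theorem~\ref{thm:eff} proves this when $i_0$ and $j_0$ are not adjacent. For adjacent items the factor $1+\omega\rho$ belongs in the denominator. For example, on the complete graph with $n\ge3$, $\bt^*=0$ and $\mathcal X(\Omega)=1$, we have $LV^*=8/n<8n/(n-2)^2=L\tilde V$. Their asymptotic conclusion is unaffected.
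\end{remark}

\section{Discussion}\label{sec:discussion}

The proof rests on a comparison of two sizes. On every graph, the bias of the Fisher random walk estimator is at most of order $\max_s\eps_s^2$, while its standard error has order $\sqrt{R/L}$. Global properties of the graph therefore matter only through $R$ and through the accuracy of the first-stage estimator. Like the theorem that we reprove, our results take this accuracy as a hypothesis. We have not revisited the separate results of \citet{zhang} on first-stage rates, multiple testing and domain shift.

\newpage
\appendix
\renewcommand\thesection{S\arabic{section}}
\begin{center}\textit{\large Supplementary Material}\end{center}

Sections~\ref{sec:pf-moments}--\ref{sec:pf-graph} give the complete proof of asymptotic normality. Section~\ref{sec:pf-eff} treats efficiency. Section~\ref{sec:tools} states the two standard inequalities that we cite.

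\section{Proofs of Lemma~\ref{lem:current} and Proposition~\ref{prop:moments}}\label{sec:pf-moments}

\begin{proof}[Proof of Lemma~\ref{lem:current}]
Each part comes from one choice of $\bv$.

(a) The minimum in \eqref{eq:D} is monotone in the weights, so $R\le R_w\le R/\kappa$. The choice $\bv=\be_{i_0}$ gives $1/R\le d_0\le m$. The first formula in \eqref{eq:D} gives $\kappa\|\nabla\bu\|^2\le R_w$.

(b) Let $\Pi$ be the projection of $\mathbb R$ onto the interval $[u_{j_0},u_{i_0}]$, which has length $R_w$, and take $v_k=u_k-\Pi(u_k)$. The map $t\mapsto t-\Pi(t)$ is nondecreasing and $1$-Lipschitz, so $\nabla_e\bu\,\nabla_e\bv\ge(\nabla_e\bv)^2$. Since $\bb^\top\bv=0$, \eqref{eq:K} forces $\nabla\bv=0$. Thus $|u_i-u_j|=|\Pi(u_i)-\Pi(u_j)|\le R_w$ on every edge.

(c) Take $v_k=\mathrm{sign}(u_k-u_i)$, with $\mathrm{sign}(0)=0$. Every term on the left of \eqref{eq:K} is nonnegative, and each edge at $i$ contributes $w_e|\nabla_e\bu|$. The right side is at most $2$.

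(d) Take $\bv=\bu'-\bu$ in \eqref{eq:K}, once for $w$ and once for $w'$. Subtracting gives
\[
\sum_ew_e'(\nabla_e\bv)^2=\sum_e(w_e-w_e')\nabla_e\bu\,\nabla_e\bv .
\]
Hence $\kappa\|\nabla\bv\|^2\le\|w'-w\|_\infty\|\nabla\bu\|\|\nabla\bv\|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
All edges have the same context distribution, and $\Delta_e=0$ outside $\Omega$. It therefore suffices to work at a fixed $\x\in\Omega$ and then integrate. We suppress $\x$ and write $\bh=\bt-\bt^*$ and $\bu=\bu(\x\mid\bt)$.

For the mean, \eqref{eq:K} with the weights of $\bt$ and $\bv=\bh$ gives $\bb^\top\bh=\sum_e\psi'(\nabla_e\bt)\nabla_e\bu\,\nabla_e\bh$. Therefore
\[
\sum_e\E(\Delta_e\mid\X=\x)
=\sum_e\nabla_e\bu\,\big\{\psi(\nabla_e\bt^*)-\psi(\nabla_e\bt)+\psi'(\nabla_e\bt)\nabla_e\bh\big\}.
\]
For $e=(i,j)$, the expression in braces is a Taylor remainder, of absolute value at most $(h_i-h_j)^2/8\le(h_i^2+h_j^2)/4$. By Lemma~\ref{lem:current}(c), the whole sum has absolute value at most
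\[
\frac14\sum_ih_i^2\sum_{e\ni i}|\nabla_e\bu|\le\frac{\|\bh\|^2}{2\kappa}.
\]

For the second moment, note that $\psi(\nabla_e\bt)$ and $\psi'(\nabla_e\bt)$ are within $\|\bh\|$ of their values at $\bt^*$. Lemma~\ref{lem:current}(a) and (d) then give
\begin{equation}\label{eq:stable}
\|\nabla\bu^*\|\le C\sqrt R,\qquad\|\nabla(\bu-\bu^*)\|\le C\sqrt R\,\|\bh\| .
\end{equation}
Moreover,
\[
\Delta_e=\frac{\bb^\top\bh}m+\nabla_e(\bu-\bu^*)\{Y_e-\psi(\nabla_e\bt)\}+\nabla_e\bu^*\{\psi(\nabla_e\bt^*)-\psi(\nabla_e\bt)\}.
\]
By \eqref{eq:stable} and $1/m\le R$, the squares of each of the three terms sum over $e$ to at most $CR\|\bh\|^2$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:general} and~\ref{thm:ER}}\label{sec:pf-clt}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We work on the event $R<\infty$, and all moments are conditional on $\A$. By Lemma~\ref{lem:current}(a) and $|g^*|\le2B$,
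\begin{equation}\label{eq:Vsize}
c_\Omega R/L\le V\le CR/L .
\end{equation}

\noindent\textbf{The oracle.} Given the context, the residual $Y_e-\psi(\nabla_e\bt^*)$ has mean zero and variance $w_e^*$. So $\phi_e^*$ has mean $\Q/m$ and variance $\Var(g^*)/m^2+\E[w_e^*(\nabla_e\bu^*)^2]$. Summing and using \eqref{eq:D}, we find that $\bar\Q$ has mean $\Q$ and variance $V$. It is a sum of independent terms, each bounded by $CR/L$ by Lemma~\ref{lem:current}(a) and (b). Lemma~\ref{lem:BE} and \eqref{eq:Vsize} give
\[
\sup_t\big|\PP(\bar\Q-\Q\le t\sqrt V\mid\A)-\Phi(t)\big|\le C\sqrt{R/L}=o_P(1),
\]
where $\Phi$ is the standard normal distribution function. By bounded convergence, $(\bar\Q-\Q)/\sqrt V\rightsquigarrow\mathrm N(0,1)$.

\medskip
\noindent\textbf{The remainder.} Let $T_s$ be the contribution of fold $s$ to $\hat\Q-\bar\Q$. Given $\A$ and $\hat\bt^{(s)}$, the variable $LT_s$ is a sum of independent terms, with at most $L$ copies of each $\Delta_e$. Proposition~\ref{prop:moments} bounds its mean and its variance, so
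\[
\frac{\E(T_s^2\mid\A,\hat\bt^{(s)})}V\le C\,\frac{\eps_s^4+\eps_s^2R/L}{R/L}=o_P(1).
\]
The conditional Markov inequality gives $T_s=o_P(\sqrt V)$. As $S$ is fixed, the first two claims follow.

\medskip
\noindent\textbf{The variance estimator.} Write \eqref{eq:V} as $LV=\E H$ and $L\hat V=\Pn\hat H$, and put $\bh=\hat\bt-\bt^*$. By \eqref{eq:K} and \eqref{eq:stable},
\[
|\bb^\top(\hat\bu-\bu^*)|\le\|\nabla\bu^*\|\,\|\nabla(\hat\bu-\bu^*)\|\le CR\|\bh\| .
\]
We have shown that $\hat\Q-\Q=O_P(\sqrt V)=o_P(1)$. On the event $|\hat\Q-\Q|\le1$, the last display and $1/m\le R$ give
\[
|\Pn\hat H-\Pn H|\le CR\big(\Pn\|\bh\|+|\hat\Q-\Q|\big).
\]
This is $o_P(R)$, because the contribution of fold $s$ to $\Pn\|\bh\|$ has conditional mean at most $\eps_s=o_P(1)$. Also $0\le H\le CR$, so $\Var(\Pn H/R)\le C/(mL)\le CR/L=o_P(1)$. Thus $L\hat V=LV+o_P(R)$, and \eqref{eq:Vsize} completes the proof.
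\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ER}]
Lemma~\ref{lem:ER} gives $R=O_P(1/(np))$ and $1/R=O_P(np)$. With Assumption~\ref{ass}, these imply the hypotheses of Theorem~\ref{thm:general}, and the first two limits follow. For the third,
\[
\frac{\hat V'-\hat V}V=\frac{(S-1)\,\Pn(\hat g-\hat\Q)^2}{mLV}=O_P\Big(\frac1{mR}\Big)=O_P\Big(\frac{d_0}m\Big).
\]
The degrees are exchangeable and sum to $2m$, so $\E[(d_0/m)\I(m>0)]\le2/n\to0$.
\end{proof}

\section{Proof of Lemma~\ref{lem:ER}}\label{sec:pf-graph}

Since $1/R\le d_0$ and $\E d_0\le np$, Markov's inequality gives $\PP(npR<1/K)\le1/K$.

For any pair $e$ of vertices, let $R_e^+$ be the effective resistance between them after the edge $e$ has been inserted, if it was absent. This variable is independent of the event $e\in\Ed$, and by symmetry its distribution does not depend on $e$. Write $R^+$ for its value at $e=(i_0,j_0)$. Then
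\[
\binom n2\,p\,\E R^+=\E\sum_{e\in\Ed}R_e^+=\E\sum_{e\in\Ed}\bb_e^\top\bL^\dagger\bb_e=\E\,\mathrm{tr}(\bL^\dagger\bL)\le n-1 ,
\]
so $\E R^+\le2/(np)$. Inserting the edge adds at most $(\bb^\top\bv)^2=1$ to the minimum in \eqref{eq:D}, and hence $1/R^+\le1/R+1$. If $npR>K$, this gives $1/R^+<np/K+1\le2np/K$. Therefore
\[
\PP(npR>K)\le\PP\big(R^+>K/(2np)\big)\le4/K .
\]
Adding the two probabilities proves the lemma. \qed

\section{Proofs of Theorems~\ref{thm:eff} and~\ref{thm:degree}}\label{sec:pf-eff}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Take bounded functions $f$ and $\bv$ of the context, with $\E f(\X)=0$ and $\one^\top\bv=0$. Consider the submodel $d\mathcal X_t=(1+tf)\,d\mathcal X$, $\bt_t=\bt^*+t\bv$. Its score for one block at $t=0$ is
\[
\mathsf s_{f,\bv}=\sum_e\Big[f(\X_e)+\nabla_e\bv(\X_e)\big\{Y_e-\psi(\nabla_e\bt^*(\X_e))\big\}\Big].
\]
The tangent space is the $L^2$ closure of these scores. The function $\varphi=\sum_e\phi_e^*-\Q$ is one of them, namely the score with $f=(g^*-\Q)/m$ and $\bv=\bu^*$. For any $f$ and $\bv$, independence across edges and \eqref{eq:K} give
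\[
\E[\varphi\,\mathsf s_{f,\bv}]=\E[g^*f]+\E\sum_ew_e^*\nabla_e\bu^*\,\nabla_e\bv
=\E[g^*f]+\E[\I(\X\in\Omega)\bb^\top\bv]
=\frac d{dt}\Big|_{t=0}\int_\Omega\bb^\top\bt_t\,d\mathcal X_t .
\]
So $\varphi$ represents the derivative of $\Q$ and lies in the tangent space. This is the definition of the efficient influence function. We computed $\E\varphi^2=LV$ in Section~\ref{sec:pf-clt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:degree}]
Fix $\x$ and write $\lap=\lap_{w^*}$. Suppose first only that $R<\infty$ and $a_{i_0},a_{j_0}>0$. For $\bv=\be_{i_0}/a_{i_0}-\be_{j_0}/a_{j_0}$, direct multiplication gives
\[
(1+\omega\rho)\bb=\lap\bv+\bz,\qquad\text{where }z_{i_0}=z_{j_0}=0\text{ and }z_k=\frac{w^*_{i_0k}}{a_{i_0}}-\frac{w^*_{j_0k}}{a_{j_0}}\text{ otherwise.}
\]
Thus $\bz$ lies in the range of $\lap$, $\bv^\top\bz=0$, and $\bv^\top\lap\bv=(1+\omega\rho)\rho=\tilde R$. Evaluating the quadratic form of $\lap^\dagger$ on both sides yields
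\begin{equation}\label{eq:identity}
(1+\omega\rho)^2R_{w^*}=\tilde R+\bz^\top\lap^\dagger\bz .
\end{equation}

Now let $\lambda\ge4$. Testing $\bL$ on $\be_i-\one/n$ shows that every degree is at least $\lambda/2$. Hence $a_{i_0},a_{j_0}\ge\kappa(\lambda/2-1)\ge\kappa\lambda/4$, and $\omega\rho\le8/(\kappa\lambda)$. The weights lie in $[0,1]$, so $\|\bz\|^2\le\rho\le\tilde R$. Since $\lap\succeq\kappa\bL$, the last term in \eqref{eq:identity} lies between $0$ and $\tilde R/(\kappa\lambda)$. Therefore, at every $\x$,
\[
\Big(1+\frac1{\kappa\lambda}\Big)^{-1}\le\frac{\tilde R}{R_{w^*}}\le\Big(1+\frac8{\kappa\lambda}\Big)^2 .
\]
So $|\tilde R-R_{w^*}|\le CR_{w^*}/\lambda$, and integration over $\Omega$ gives $|\tilde V-V|\le CV/\lambda$.

For the \ER{} graph, $\bL$ is a sum of independent positive semidefinite matrices of norm at most $2$, one for each pair of vertices. On $\one^\perp$ its mean is $np$ times the identity. When $np\ge40\log n$, Lemma~\ref{lem:chernoff} gives $\PP(\lambda\le np/2)\le n\exp(-np/16)\le n^{-3/2}$.
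\end{proof}

\section{Technical lemmas}\label{sec:tools}

\begin{lemma}[Berry--Esseen; see {\citealp[Chapter~3]{cgs}}]\label{lem:BE}
Let $Z_1,\dots,Z_N$ be independent with mean zero, $|Z_k|\le M$ and $\sum_k\Var(Z_k)=\sigma^2>0$. Then $\sup_t|\PP(\sum_kZ_k\le t\sigma)-\Phi(t)|\le C_0M/\sigma$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{lemma}[Matrix Chernoff; {\citealp[Theorem~1.1 and Remark~5.3]{tropp}}]\label{lem:chernoff}
Let $\mathbf Z_1,\dots,\mathbf Z_N$ be independent positive semidefinite $r\times r$ matrices of operator norm at most $M$, and let $\mu=\lambda_{\min}(\sum_k\E\mathbf Z_k)$. Then $\PP\{\lambda_{\min}(\sum_k\mathbf Z_k)\le\mu/2\}\le r\exp\{-\mu/(8M)\}$.
\end{lemma}

\end{document}
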